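# How to Expand a Perturbed Quantile without Solving for It

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kozek (2005) proved that adding independent centred noise of variance $\kappa_2h^2$ to a smooth distribution moves its $p$-quantile by $\frac{\kappa_2}{2}J(p)h^2+o(h^2)$, where $J$ is the score function. We prove this by evaluating the perturbed distribution function at two explicit points, which turn out to enclose the quantile. The proof consists of one Taylor formula and one dominated limit. It requires only that the noise have mean zero and finite variance, and that the distribution function be twice differentiable at the quantile with a positive first derivative there. For a symmetric kernel density on $(-1,1)$ and a distribution function that is also $C^2$ near the quantile, we give a short proof of the companion theorem, which says that the asymptotic variance of the sample version decreases for small $h$.

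*AMS (2000) subject classification.* Primary 62G20; secondary 62G30, 62G35.

*Keywords and phrases.* Kernel smoothing, M-functionals, perturbed quantiles, score function, smoothing bias.

## 1 Introduction

Consider independent random variables $Y$ and $Z$ with cumulative distribution functions (cdf's) $F$ and $K$, where $EZ=0$ and $EZ^2=\kappa_2<\infty$. Fix $p\in(0,1)$ and write

$$q=Q(p)=\inf\{y:F(y)\ge p\},\qquad f=F',\qquad J(p)=-\frac{f'(q)}{f(q)}.$$

For $h>0$, a $p$-quantile $Q_{p,h}(F)$ of $Y-hZ$ is called a *perturbed quantile*. It is the quantity estimated by the kernel quantile estimator of Nadaraya (1964) when the window width $h$ is held fixed. The main theorem of Kozek (2005), Theorem 3.1 there, states that

$$Q_{p,h}(F)=Q(p)+\frac{\kappa_2}{2}J(p)h^2+o(h^2),\qquad h\downarrow0. \tag{1}$$

It assumes that $F$ has three continuous derivatives vanishing at $-\infty$, that $f(q)>0$, and that $K$ has compact support and $\kappa_2>0$. Kozek's estimators of $Q(p)$ and $J(p)$ are built on this expansion. His proof first bounds the displacement of the quantile by $O(h)$. It then expands and integrates the convolution density, solves a quadratic equation for the displacement, selects a root and expands a square root.

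The same expansion occurs in several other settings. In risk measurement it is a case of the granularity adjustment, which Martin and Wilde (2002) derived from the quantile derivatives of Gouriéroux, Laurent and Scaillet (2000). Voropaev (2009) obtains it by solving a formal series order by order. Fernandes, Guerre and Horta (2021, Theorems 1 and 3) prove bias and variance expansions for smoothed quantile regression, uniformly in $p$, under global smoothness conditions. He, Pan, Tan and Zhou (2023) give non-asymptotic bias bounds, and Jochmans and Weidner (2019) treat heteroskedastic noise. We do not address covariates, dependent noise or uniformity in $p$.

The shortest rigorous proofs of (1) known to us study the unknown root of the equation $P(Y-hZ\le x)=p$. One way is to construct the root by the implicit function theorem, identify it with the quantile, and differentiate it twice. Another is to prove that the root tends to $q$, expand the perturbed cdf uniformly near $q$, and linearize the equation.

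The proof given here avoids the root altogether. We evaluate the perturbed cdf at the explicit points $q+ah^2$, with $a$ a constant, and see on which side of $p$ the value falls. No preliminary bound, consistency argument, uniform expansion or implicit function is needed. We assume only that $f(q)>0$, that $f'(q)$ exists, and that $Z$ is centred with finite variance.

Locating a quantile by the sign of a monotone function is a classical device. It was used for sample quantiles by Smirnov (1952) and for M-estimators by Huber (1964); see also van der Vaart (1998, Lemma 5.10). Our treatment of the Taylor remainder is the usual one in kernel bias calculations. The contribution of this note is the observation that these two devices, applied on the scale $h^2$, make up a complete proof of (1).

Section 2 recalls the equivalent descriptions of a perturbed quantile. Section 3 proves (1). Section 4, which is independent of Section 3, proves Kozek's second theorem, on the asymptotic variance.

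## 2 Perturbed Quantiles and M-Functionals

By independence, the cdf of $Y-hZ$ is

$$H_h(x)=EF(x+hZ).$$

We let $q_h=Q_{p,h}(F)$ denote any of its $p$-quantiles, that is, any number with $H_h(q_h-)\le p\le H_h(q_h)$. Since $H_h$ is non-decreasing,

$$H_h(x)<p\ \Longrightarrow\ q_h>x,\qquad\qquad H_h(x)>p\ \Longrightarrow\ q_h\le x. \tag{2}$$

This is the only property of $q_h$ used to prove (1).

The definition covers both descriptions of $Q_{p,h}(F)$ in Kozek (2005). First, $1-EK((Y-x)/h)=H_h(x-)$, so every root of the estimating equation $1-EK((Y-x)/h)=p$ is a $p$-quantile of $H_h$. Second, for the M-function $M_p(y)=2\int_0^y(K(u)-1+p)\,du$, Fubini's theorem gives

$$E\left[M_p\Big(\frac{Y-\theta}{h}\Big)-M_p\Big(\frac Yh\Big)\right]=\frac2h\int_0^\theta\big(H_h(x)-p\big)\,dx .$$

The minimizers of this convex function of $\theta$ are exactly the $p$-quantiles of $H_h$.

## 3 Expansion of the Perturbed Quantile for Small $h$

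**Theorem 3.1.** *Let $F$ be differentiable near $q=Q(p)$, let $f(q)>0$, and suppose that $f'(q)$ exists. Let $EZ=0$ and $EZ^2=\kappa_2<\infty$. Then, for any choice of the perturbed quantiles,*

$$Q_{p,h}(F)=Q(p)+\frac{\kappa_2}{2}J(p)h^2+o(h^2),\qquad h\downarrow0.$$

**Proof of Theorem 3.1.** Since $F$ is continuous at $q$, we have $F(q)=p$. Define $r$ on the real line by

$$F(q+t)=p+f(q)\,t+t^2r(t),\qquad r(0)=\tfrac12f'(q).$$

By Taylor's formula with Peano's remainder, $r$ is continuous at $0$, and hence bounded near $0$. It is bounded elsewhere too, because $|r(t)|\le t^{-2}+f(q)|t|^{-1}$.

Put $b=\frac{\kappa_2}{2}J(p)$ and fix a real number $a$. Substitute $t=hZ+ah^2$ and take expectations. Since $EZ=0$, as $h\downarrow0$ we get

$$\frac{H_h(q+ah^2)-p}{h^2}=af(q)+E\big[(Z+ah)^2\,r(hZ+ah^2)\big]\longrightarrow af(q)+\frac{\kappa_2}{2}f'(q)=f(q)(a-b).$$

The limit holds by dominated convergence, with dominating variable $(|Z|+|a|)^2\sup|r|$ for $h\le1$.

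Given $\varepsilon>0$, take $a=b-\varepsilon$ and $a=b+\varepsilon$. For all small $h$,

$$H_h\big(q+(b-\varepsilon)h^2\big)<p<H_h\big(q+(b+\varepsilon)h^2\big),$$

and (2) gives $|q_h-q-bh^2|\le\varepsilon h^2$. $\square$

Theorem 3.1 contains Theorem 3.1 of Kozek (2005). The third derivative of $F$, the conditions at $-\infty$ and the compact support of $K$ are all unnecessary. The noise need not have a density, and the case $f'(q)=0$ needs no separate treatment.

**Remark 3.1.** Finite variance cannot be dispensed with. Let $F=\Phi$ be the standard normal cdf, with density $\varphi$. Let $p>\frac12$, and let $Z$ be symmetric with $EZ^2=\infty$. Since $q>0$, the function $g(t)=2p-\Phi(q+t)-\Phi(q-t)$ is non-negative, and $g(t)/t^2\to q\varphi(q)>0$ as $t\to0$. By symmetry and Fatou's lemma,

$$\frac{p-H_h(q)}{h^2}=\frac{Eg(hZ)}{2h^2}\longrightarrow\infty .$$

As $H_h$ is increasing and 1-Lipschitz, $q_h-q\ge p-H_h(q)$. Hence $(q_h-q)/h^2\to\infty$.

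## 4 The Asymptotic Variance for Small $h$

In this section $F$ is twice continuously differentiable near $q$, with $f(q)>0$, and $K$ has a symmetric density $k$ vanishing outside $(-1,1)$. For a sample $Y_1,\dots,Y_n$ from $F$, the sample perturbed quantile $\hat Q_{p,h}$ is a root of $\hat H(x)=p$, where

$$\hat H(x)=1-\frac1n\sum_{i=1}^nK\Big(\frac{Y_i-x}{h}\Big).$$

Its asymptotic variance for fixed $h$ is

$$\sigma^2(h)=\frac{\operatorname{Var}W}{D(h)^2},\qquad W=K\Big(\frac{Y-q_h}{h}\Big),\qquad D(h)=\frac1hEk\Big(\frac{Y-q_h}{h}\Big). \tag{3}$$

This is the standard formula for M-estimators, formula (14) in Kozek (2005). Remark 4.1 below verifies it for small $h$.

To prove that $\sigma^2$ is monotone we shall differentiate it, and for this we do use the implicit function theorem. Since $|Z|\le1$, the function $G(x,h)=EF(x+hZ)$ is $C^1$ near $(q,0)$, negative $h$ included. It satisfies

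$$G(q,0)=p,\qquad G_x(q,0)=f(q)>0,\qquad G_h(q,0)=f(q)EZ=0.$$

Thus $G(x,h)=p$ has a $C^1$ solution $x(h)$ near $h=0$, with $x(0)=q$ and $x'(0)=0$. For small $h>0$ the cdf $H_h=G(\cdot,h)$ has a positive derivative at $x(h)$. So $x(h)$ is its only $p$-quantile, and $q_h=x(h)$.

Now $EW=1-H_h(q_h)=1-p$, and therefore

$$\operatorname{Var}W=p(1-p)-E[W(1-W)].$$

The same decomposition underlies the familiar variance expansion for a kernel estimator of a cdf, cf. Azzalini (1981). Both $W(1-W)$ and $k((Y-q_h)/h)$ vanish unless $|Y-q_h|<h$. The substitution $y=q_h+hu$ therefore turns (3), for small $h$, into the exact formula

$$\sigma^2(h)=\frac{p(1-p)-hB(h)}{D(h)^2}, \tag{4}$$

where

$$B(h)=\int_{-1}^1K(u)\big(1-K(u)\big)f(x(h)+hu)\,du,\qquad D(h)=Ef(x(h)+hZ).$$

These expressions define $C^1$ functions near $h=0$, because $f$ and $x(\cdot)$ are $C^1$ and the variables $u$ and $Z$ are bounded. At $h=0$,

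$$D(0)=f(q),\qquad D'(0)=f'(q)\big(x'(0)+EZ\big)=0,\qquad B(0)=2Af(q),$$

where, by the symmetry of $k$,

$$A=\int_0^1K(u)\big(1-K(u)\big)\,du. \tag{5}$$

We have $A>0$ because $K$ is continuous and $K(0)=\frac12$. Hence the right-hand side of (4) is $C^1$ near $0$. Its value at $0$ is $p(1-p)/f(q)^2$, and its derivative there is $-2A/f(q)<0$. By continuity, the derivative stays negative near $0$. We have proved the following.

**Theorem 4.1.** *Let $K$ have a symmetric density vanishing outside $(-1,1)$. Let $F$ be twice continuously differentiable near $Q(p)$, with $f(Q(p))>0$. Then $\sigma^2(h)$ is strictly decreasing on some interval $(0,h_0)$, and*

$$\sigma^2(h)=\frac{p(1-p)}{f^2(Q(p))}-\frac{2A}{f(Q(p))}\,h+o(h),\qquad h\downarrow0,$$

*with $A>0$ given by (5).*

This contains Theorem 4.1 of Kozek (2005), which assumes four continuous derivatives of $F$ and, implicitly, $f(Q(p))>0$. The kernel there is concentrated on $(-1,1)$ and differentiable at every point of that interval. It has a density, because an everywhere differentiable function with an integrable derivative is the integral of that derivative (Rudin, 1987, Theorem 7.21). Kozek computes the derivative of $\sigma^2$ at $0$ only. The continuity of the derivative, supplied by (4), is what yields monotonicity on an interval.

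**Remark 4.1.** Formula (3) also follows from (2), by the argument of Huber (1964). Fix $h$ so small that $\operatorname{Var}W>0$ and $H_h'(q_h)=D(h)>0$, and put $x_n=q_h+t/\sqrt n$. The summands of $\hat H(x_n)$ are bounded, and their variance tends to $\operatorname{Var}W$. Also $\sqrt n\,(H_h(x_n)-p)\to tD(h)$. By Lindeberg's central limit theorem, $\sqrt n\,(\hat H(x_n)-p)$ converges in law to $N(tD(h),\operatorname{Var}W)$. Applying (2) to the cdf $\hat H$ gives

$$P\big(\hat H(x_n)>p\big)\le P\big(\sqrt n\,(\hat Q_{p,h}-q_h)\le t\big)\le P\big(\hat H(x_n)\ge p\big),$$

and both bounds tend to $\Phi(t/\sigma(h))$.
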